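\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,alltt,xspace,mdframed,enumitem}
\setlist{leftmargin=4.5ex,itemsep=.3ex}

\newcommand\TD{\textsc{Top-down}\xspace}
\newcommand\BU{\textsc{Bottom-up}\xspace}
\newcommand\GBU{guided \textsc{Bottom-up}\xspace}
\newcommand\co[1]{\texttt{\small #1}}
\newcommand\IF{\ensuremath{\leftarrow}}
\newcommand\rank{\operatorname{rank}}
\newenvironment{code}{\begin{alltt}\small}{\end{alltt}}
\newenvironment{example}{\paragraph{\textit{Example.}}}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Magic beyond Stratification:\\
Matching Left-to-Right Tabled Evaluation of\\
Datalog with Negation at Subquadratic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Datalog query can be answered top-down with tabling, or bottom-up after
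rewriting the rules to respond to demand. For stratified negation, Tekle and
Liu showed that a bottom-up method infers exactly the facts inferred top-down,
in time $O(T)$, where $T$ counts given facts and rule firings. They left
guarantees for non-stratified negation as future work.

This paper removes the assumption of stratification. For any fixed rules with
negation and any non-floundering query, we give a bottom-up method that infers
exactly what left-to-right tabled evaluation without delaying infers. Assuming
constant-time set operations, it takes time (1)~$O(T)$ if no subquery depends
on itself through negation, (2)~$O(T+S\log S)$ in general for tabling without
early completion, and (3)~$O(\min(T^{3/2},T+S^2))$ for tabling with early
completion, where $S\le T$ counts subqueries of positively recursive
predicates. Consequently, the well-founded model of left-to-right dynamically
stratified ground rules of size $m$ with $n$ atoms can be computed in time
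$O(\min(m^{3/2},m+n^2))$, improving on $O(mn)$. Where left-to-right evaluation
deadlocks, the method stops with the same partial result.
\end{abstract}

\section{Introduction}

Answering a Datalog query usually needs only a small part of what the rules
imply. Top-down evaluation with tabling~\cite{TS86,CW96} finds that part by
generating subqueries. Bottom-up evaluation finds it after the magic set
transformation~\cite{BMSU86} or demand transformation~\cite{TL10}, which turn
subqueries into facts.

Negation complicates the bottom-up approach, because a negated hypothesis may
be used only once its subquery is known to have failed. Tekle and
Liu~\cite{TL19} obtain this knowledge from strata. Their main result is that,
for stratified rules and a non-floundering query, an extended bottom-up
evaluation infers exactly the facts of top-down evaluation, at constant cost
per rule firing.

Top-down evaluation does not need strata. It answers many queries on
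non-stratified rules, even when subqueries depend on one another cyclically
through negation. With \emph{early completion}, under which callers stop
waiting for a ground subquery once it succeeds, it handles the left-to-right
dynamically stratified rules, the class that Sagonas, Swift, and
Warren~\cite{SSW01} identified as the limit of evaluation in a fixed order.
Among bottom-up methods, Ordered Search~\cite{RSS92} is efficient beyond
stratified rules, but it relies on there being no cycle through negation among
subqueries. When such cycles occur together with unrestricted positive
recursion, the best bound we know of is the general one for well-founded
semantics, which is quadratic in the size of the ground
rules~\cite{BDFZ01,LT01}.

This paper gives a method, \emph{\GBU}, that replaces strata by the calls
observed during evaluation. For all rules and all non-floundering queries, it
infers exactly the facts of left-to-right top-down evaluation without delaying
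(Theorem~\ref{thm:match}). Let $T$ count given facts and firings, let $S$ count
subqueries of positively recursive predicates, and let $M=O(T)$ count those
subqueries and their calls. For fixed rules and constant-time set operations,
the running time is as follows (Theorem~\ref{thm:time}).
\begin{center}
\begin{tabular}{ll}
\hline
Case & Time\\\hline
no cycle through negation among subqueries & $O(T)$\\
arbitrary negation, without early completion & $O(T+S\log S)$\\
arbitrary negation, with early completion & $O(T+\min(M^{3/2},S^2))$\\\hline
\end{tabular}
\end{center}
The first line contains the result of~\cite{TL19}. The second uses the same
tabling strategy as~\cite{TL19}, and shows that dropping stratification adds at
most logarithmic time per subquery. The third gives what is, to our knowledge,
the first subquadratic algorithm for the well-founded model of left-to-right
dynamically stratified ground rules (Corollary~\ref{cor:ground}).

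Left-to-right evaluation can deadlock, for instance on an atom that is
undefined in the well-founded model. Our method then stops within the same
bounds and leaves the same subqueries incomplete. It does not compute the whole
well-founded model of arbitrary rules.

\section{Datalog with negation}

An \emph{atom} is a predicate applied to constants and variables. It is
\emph{ground} if it has no variables. A \emph{rule} has the form
\[
c\leftarrow h_1,\dots,h_\ell.
\]
where the \emph{conclusion} $c$ is an atom, each \emph{hypothesis} $h_i$ is an
atom or an atom preceded by \co{not}, and every variable of $c$ occurs in some
hypothesis. \emph{Extensional} predicates are defined by given ground facts,
and \emph{intensional} predicates by rules. A \emph{query} is an intensional
atom. Ground instances are formed over the constants in the rules, facts, and
query; we assume there is at least one.

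\begin{example}
Our running example asks \co{w(1)?} of the following rules.
\begin{code}
w(x) \IF goal(x).                      (R1)
w(x) \IF e(x,c,y), not w(c), w(y).     (R2)
w(x) \IF both(x,y,z), w(y), w(z).      (R3)
\end{code}
A position wins if it is a goal, if it has an edge to a winning position whose
guard \co{c} does not win, or if it splits into two winning positions.
\end{example}

\paragraph{Stratified negation.}
The predicate of a conclusion \emph{depends} on the predicate of each
hypothesis, negatively if the hypothesis is negated and positively otherwise.
Rules are \emph{stratified} if no cycle of dependencies contains a negative
one. A predicate is \emph{positively recursive} if it lies on a cycle of
positive dependencies. The running example is not stratified, and \co{w} is
positively recursive.

\paragraph{Left-to-right dynamically stratified negation.}
Regard given facts as rules without hypotheses. Starting with no atom decided,
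repeat the following two inferences until nothing changes, giving
\co{not}~$a$ the value opposite to that of $a$.
\begin{enumerate}
\item[(i)] If all hypotheses of a ground instance of a rule are true, make its
conclusion true.
\item[(ii)] Make all atoms of a set $W$ false if every ground instance with
conclusion in $W$ has a position $i$ such that $h_1,\dots,h_{i-1}$ are true, and
$h_i$ is false or is a positive hypothesis in $W$.
\end{enumerate}
Call the result $L$. If the requirement on $h_1,\dots,h_{i-1}$ is dropped, this
is the definition of the \emph{well-founded model}~\cite{VRS91}. So every value
in $L$ agrees with that model, and no atom is both true and false in $L$. The
rules and facts are \emph{left-to-right dynamically stratified}~\cite{SSW01} if
$L$ decides every ground atom. Extensional atoms are always decided.

\section{Demand-driven evaluation and challenge of non-stratified negation}

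This section defines the top-down evaluation to be matched, recalls bottom-up
evaluation, and explains what is lost without strata.

\paragraph{Top-down evaluation with tabling.}
We use SLG resolution~\cite{CW96} with left-to-right selection and without
delaying. As in~\cite{TL10,TL19}, a \emph{subquery} consists of an intensional
predicate, a \emph{pattern} marking each argument as bound (\co{b}) or free
(\co{f}), and constants for the bound arguments. A ground atom \emph{matches}
the subquery if it has that predicate and those constants. A subquery with no
free arguments is \emph{ground}, and we identify it with its atom.

A \emph{state} has a set of subqueries, some marked \emph{complete}. Each
subquery $g$ has a set of \emph{answers} and a set of \emph{items}
$(g,r,i,\theta)$. Such an item records that the first $i$ hypotheses of rule $r$
have been passed under substitution $\theta$. The initial state contains only
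the subquery for the given query; all our proofs also allow several initial
subqueries.

If $h_i$ is intensional, an item $(g,r,i-1,\theta)$ makes a \emph{call} from $g$
to the subquery $g'$ obtained from the atom of $h_i\theta$ by treating constants
as bound and variables as free. The call is \emph{negative} if $h_i$ is negated,
and \emph{positive} otherwise. Calls with the same source, target, and sign are
identified. We consider two variants, which differ in when a call stops being
\emph{pending}.
\begin{itemize}
\item \emph{Without early completion}, a call to $g'$ is pending unless $g'$ is
complete, or the call is negative and $g'$ has an answer.
\item \emph{With early completion}, a call to $g'$ is pending unless $g'$ is
complete, or $g'$ is ground and has an answer.
\end{itemize}
A nonempty set $U$ of incomplete subqueries is \emph{closed} if every pending
call from a member of $U$ is positive and has its target in $U$. \TD performs
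the following steps in any order, where $r$ is $c\leftarrow h_1,\dots,h_\ell$.

\begin{mdframed}
\begin{enumerate}
\item \emph{Start.} For a subquery $g$ and a rule $r$ for its predicate, add
$(g,r,0,\theta)$ if $\theta$, defined on the variables of $c$ at the bound
positions of $g$, makes those arguments equal to the constants of $g$.
\item \emph{Call.} Add the target of an item's call as a subquery.
\item \emph{Advance.} From $(g,r,i-1,\theta)$ add $(g,r,i,\theta')$, where
$\theta'$ extends $\theta$ to the variables of $h_i$, if (a)~$h_i$ is extensional
and $h_i\theta'$ is true, (b)~the item's call is positive and $h_i\theta'$ is an
answer of its target, or (c)~the item's call is negative and its target is
complete and has no answer.
\item \emph{Answer.} From $(g,r,\ell,\theta)$ add $c\theta$ to the answers of $g$.
\item \emph{Complete.} If $U$ is closed and Steps 1--4 for its members add
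nothing, mark its members complete.
\end{enumerate}
\end{mdframed}

Throughout, the query is assumed \emph{non-floundering} for the variant in use:
whenever the next hypothesis of an item in a reachable state is negated, the
item's substitution makes it ground. Statements that do not name a variant hold
for both.

A state is \emph{saturated} if Steps 1--4 add nothing, and \emph{final} if it is
reachable and no step changes it. States are finite and only grow, so a final
state exists. If it has incomplete subqueries, \TD \emph{deadlocks}. We say that
$g$ \emph{reaches position $i$} of a ground instance $r\theta$ if it has an item
$(g,r,i,\theta')$ with $\theta'$ a restriction of $\theta$.

The next three properties are familiar from SLG resolution. We prove them for
this formulation, including the case of deadlock.

\begin{lemma}\label{lem:stable}
A complete subquery never gains an item or an answer.
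\end{lemma}
\begin{proof}
Take the first step of a run that violates this, say for $g$. Just before $g$
was completed, Steps 1--4 added nothing for $g$, and its items have not changed
since. So the step is an Advance over a call to some $g'$, and it was not
enabled then. If the call is positive, $g'$ has gained an answer since. But once
$g$ was complete, $g'$ was complete or already had its only possible answer,
contradicting the choice of the step. If the call is negative, it was not
pending just before $g$ was completed. Either $g'$ had an answer, and the step
is impossible, or $g'$ was complete without one, and the step was already
enabled.
\end{proof}

\begin{lemma}\label{lem:unique}
The final state is unique.
\end{lemma}
\begin{proof}
Fix a final state $\sigma$. We show by induction along any run that each state
$\tau$ of the run is contained in $\sigma$, completion marks included, and that
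subqueries complete in $\tau$ have the same items and answers in both states.
Uniqueness follows by symmetry.

If one of Steps 1--4 is enabled in $\tau$, then by the induction hypothesis it
is enabled in $\sigma$, so its result is in $\sigma$. It changes no complete
subquery, by Lemma~\ref{lem:stable}.

Now let Step~5 complete $U$ in $\tau$. Suppose the run to $\sigma$ gives a member
of $U$ an item or answer that is not in $\tau$, and take the first step doing so.
Any item used by this step is in $\tau$. If the step uses an answer of $g'$, then
in $\tau$ the subquery $g'$ is in $U$, is complete, or is ground with an answer.
That answer is therefore in $\tau$, by the choice of the step, by the induction
hypothesis, or because it is the only possible answer, respectively. If the step
passes a negative call to $g'$, then $g'$ has no answer in $\sigma$ by
Lemma~\ref{lem:stable}, and so none in $\tau$. As the call is not pending in
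$\tau$, $g'$ is complete there. In all cases the step is enabled in $\tau$,
contrary to the condition of Step~5.

So the members of $U$ have the same items and answers in $\sigma$ as in $\tau$.
A call from $U$ that is pending in $\sigma$ is pending in $\tau$. If some members
of $U$ were incomplete in $\sigma$, they would thus form a closed set, and
$\sigma$ would not be final.
\end{proof}

\begin{lemma}\label{lem:sound}
In a reachable state, all hypotheses passed by items and all answers are true
in $L$. A ground atom that matches a complete subquery and is not one of its
answers is false in $L$.
\end{lemma}
\begin{proof}
Use induction along the run. Steps 1--4 preserve the claim, using inference~(i)
for Step~4. Let Step~5 complete $U$, and let $W$ consist of the ground atoms that
match some $g\in U$ and are not answers of that $g$. Take such an atom and $g$,
and a ground instance $r\theta$ with that atom as conclusion. Then $g$ reaches
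position $0$ but not position $\ell$. Let $i-1$ be the last position reached. The
first $i-1$ hypotheses are true.

If $h_i$ is extensional, $h_i\theta$ is false. If it is a negated intensional
hypothesis, its call is neither pending nor passable, so the target has an
answer and $h_i\theta$ is false. Otherwise $h_i\theta$ matches the target $g'$ of
a positive call and is not an answer of $g'$. So $g'$ is not a ground subquery
with an answer. Hence either $g'$ is complete and $h_i\theta$ is false, or
$g'\in U$ and $h_i\theta\in W$. Thus inference~(ii) applies to $W$.
\end{proof}

In both variants, \TD tries all ways of deriving each answer, as
in~\cite{TL19}. An engine with early completion may also abandon the remaining
work for a ground subquery that has succeeded. This only omits steps, so it
derives nothing outside the final state. It can take fewer steps, however, and
our comparisons are with \TD as defined above.

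\paragraph{Optimal bottom-up evaluation.}
A \emph{firing} is a ground instance of a rule whose hypotheses hold. We use the
method of Liu and Stoller~\cite{LS09}, called \BU here. For fixed rules with at
most two hypotheses, in which negation is applied only to extensional atoms with
bound arguments, it computes the least model in constant time per given fact and
per firing. It takes facts one at a time from a worklist, so further facts can
be supplied after a fixed point without repeating any firing.

As in~\cite{LS09,TL19}, we work on a random-access machine and charge constant
time for inserting a tuple, testing membership, and retrieving the next tuple
from an index. If these operations are implemented by hashing, the bounds hold
in expectation. The graph procedures below are deterministic.

\paragraph{Challenge of non-stratified negation.}
The method of~\cite{TL19} runs \BU to a fixed point and then settles a demanded
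negation of lowest stratum. Without strata, the order in which negations can be
settled depends on the data and on negations settled earlier. Searching all
calls again after each fixed point would cost quadratic time.

\begin{example}
Take the facts \co{goal(2)}, \co{e(1,2,3)}, \co{e(1,3,1)}, and \co{e(2,1,3)}.
Then \co{w(1)} and \co{w(2)} call each other negatively. Since \co{w(2)} has an
answer by (R1), the call to it is not pending. First \co{w(3)} is completed with
no answer, and this lets \co{w(1)} call itself positively. Now
$\{\co{w(1)}\}$ is closed, so \co{w(1)} fails, and finally \co{w(2)} is completed.

Adding \co{both(1,2,3)} makes \co{w(1)} also call \co{w(2)} positively. Without
early completion, each of the two waits for the other and \TD deadlocks. With
early completion, the new call is not pending and \co{w(1)} fails as before.
\end{example}

\section{Guiding bottom-up evaluation by completion}

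We transform the rules so that they contain no intensional negation, and then
supply the negative facts as closed sets are found.

\subsection{Demand transformation with explicit calls}

We use the transformation of~\cite{TL19}, with its predicates \co{n.q} for
complements, but without rules defining \co{n.q}. We write out the left-to-right
decomposition, as in supplementary magic sets~\cite{BR91}, because the
intermediate facts identify the calls.

Consider a rule $c\leftarrow h_1,\dots,h_\ell$ for \co{p} and a pattern \co{s}.
Let $\bar b_0$ be the arguments of $c$ bound by \co{s}, and $V_0$ their
variables. Let $V_i$ be $V_{i-1}$ together with the variables of $h_i$, and let
$X_i$ list the variables of $V_i$ that occur in $c$ or in $h_{i+1},\dots,h_\ell$.
Let $\bar b_i$ be the arguments of $h_i$ that are constants or belong to
$V_{i-1}$. Their positions determine the pattern of $h_i$.

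\begin{mdframed}
Generate the demand fact for the query. For each demanded predicate \co{p} and
pattern \co{s}, and each rule for \co{p}, generate the following rules, with new
predicates $u_0,\dots,u_\ell$.
\begin{enumerate}
\item $u_0(X_0)\leftarrow\co{d\_p\_s}(\bar b_0)$.
\item $\co{d\_q\_t}(\bar b_i)\leftarrow u_{i-1}(X_{i-1})$, for each intensional
$h_i$, with predicate \co{q} and pattern \co{t}. This predicate and pattern are
then demanded too.
\item $u_i(X_i)\leftarrow u_{i-1}(X_{i-1}),\,h_i^*$, for each $i$. Here $h_i^*$ is
\co{n.q(args)} if $h_i$ is \co{not q(args)} with \co{q} intensional, and is $h_i$
otherwise.
\item $c\leftarrow u_\ell(X_\ell)$.
\end{enumerate}
\end{mdframed}

If a negated $h_i$ has a variable outside $V_{i-1}$, we omit rules 2 and 3 from
position $i$ on, and rule~4. By non-floundering, no item arrives at that
hypothesis. Since $X_{i-1}$ includes all variables of $\bar b_0$ and $\bar b_i$, a
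firing of rule~2 determines the source, target, and sign of a call.

\begin{example}
The only pattern in the running example is \co{b}, and (R2) yields:
\begin{code}
u0(x) \IF d_w_b(x).
u1(x,c,y) \IF u0(x), e(x,c,y).
d_w_b(c) \IF u1(x,c,y).            (negative call from w(x) to w(c))
u2(x,y) \IF u1(x,c,y), n.w(c).
d_w_b(y) \IF u2(x,y).              (positive call from w(x) to w(y))
u3(x) \IF u2(x,y), w(y).
w(x) \IF u3(x).
\end{code}
The demand fact for the query is \co{d\_w\_b(1)}.
\end{example}

\subsection{Guided bottom-up evaluation}

We treat demand facts as subqueries and firings of rule~2 as calls. A ground
subquery counts as having an answer when its atom has been inferred. Pending
calls and closed sets are then defined as before.

\begin{mdframed}
Guided \BU repeats the following three phases.
\begin{enumerate}
\item[A.] Continue \BU on the generated rules to a fixed point, recording new
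subqueries and calls.
\item[B.] Find a closed set $U$. If there is none, stop.
\item[C.] Mark the members of $U$ complete. For each ground \co{q(args)} in $U$
that has not been inferred, add the fact \co{n.q(args)}.
\end{enumerate}
\end{mdframed}

\BU stores one relation for each predicate, while \TD stores answers separately
for each subquery. The next lemma shows that this makes no difference at fixed
points.

\begin{lemma}\label{lem:share}
In a reachable saturated state, if $f$ is an answer of some subquery and matches
a subquery $g$, then $f$ is an answer of $g$.
\end{lemma}
\begin{proof}
Use induction on the time at which $f$ first became an answer of any subquery,
and let $r\theta$ be the ground instance that produced it then. As $f$ matches
$g$, the subquery $g$ reaches position $0$ of $r\theta$. Suppose it reaches
position $i-1$. An extensional $h_i\theta$ is true. A positive intensional
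$h_i\theta$ was an answer before $f$ and matches the target of the call, so it is
an answer of that target by induction. For a negated intensional $h_i$,
non-floundering makes the target the same ground subquery that was used to
produce $f$. It is still complete without an answer, by Lemma~\ref{lem:stable}.
In each case saturation implies that $g$ reaches position $i$. So $g$ reaches
position $\ell$ and has the answer $f$.
\end{proof}

\begin{theorem}[Guided \BU matches \TD for arbitrary negation]\label{thm:match}
For any rules, facts, and non-floundering query, and for either variant, \GBU
ends with the same subqueries, calls, and completion marks as \TD. It infers a
fact of an original intensional predicate iff \TD infers that fact. For each
complete subquery, the inferred facts matching it are true in the well-founded
model, and all other ground atoms matching it are false.
\end{theorem}
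\begin{proof}
For a state $\tau$, let $F(\tau)$ consist of the given facts, the demand facts for
its subqueries, the fact $u_i(X_i\theta)$ for each item $(g,r,i,\theta)$, all
answers, and \co{n.q(args)} for each ground subquery \co{q(args)} that is complete
without an answer. We show that each phase starts with the facts $F(\tau)$ and
the completion marks of some reachable $\tau$. This is so initially.

For Phase~A, let $\sigma$ be obtained by saturating $\tau$ with Steps 1--4. By
Lemma~\ref{lem:stable}, $F(\sigma)$ and $F(\tau)$ have the same \co{n.q} facts.
Each of Steps 1--4 is reproduced by a firing of the generated rule with the same
number, so the fixed point contains $F(\sigma)$.

Conversely, take a firing with hypotheses true in $F(\sigma)$. Its first
hypothesis comes from a subquery or an item of $\sigma$. For rules 1, 2, and 4,
the corresponding step is enabled. For rule~3, the instance of $h_i$ agrees with
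the item's substitution, because their common variables are in $X_{i-1}$. If
$h_i$ is extensional or negated, Advance is enabled by the definition of $F$.
Otherwise the instance is an answer that matches the target of the item's call,
and Advance is enabled by Lemma~\ref{lem:share}. Since $\sigma$ is saturated, the
conclusion of the firing is in $F(\sigma)$. So Phase~A ends with exactly
$F(\sigma)$.

The recorded calls are now those of $\sigma$. By Lemma~\ref{lem:share}, the atom
of a ground subquery has been inferred iff that subquery has an answer in
$\sigma$. The closed sets are therefore the same in both evaluations. If one is
found, Phase~C performs Step~5 and adds exactly the new facts required by $F$.
If there is none, $\sigma$ is final. Lemmas~\ref{lem:unique}, \ref{lem:sound},
and~\ref{lem:share} now give the theorem.
\end{proof}

\section{Precise complexity guarantees}

We use the following parameters, measured at the end of the evaluation for the
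variant in use. By Theorem~\ref{thm:match} and its proof, they do not depend on
the choices made in Phase~B.
\begin{itemize}
\item $T$: the number of given facts, including the demand fact for the query,
plus the number of firings of the generated rules.
\item $S$: the number of subqueries of positively recursive predicates.
\item $M$: $S$ plus the number of calls made by those subqueries.
\end{itemize}
The generated rules perform the same joins as the decomposed rules
of~\cite{TL19}, so $T$ can be bounded by the formulas given there. The
preliminary removal of singleton variables used there may also be applied to the
generated rules, since it does not change their inferred facts.

There are $O(T)$ subqueries and calls. Each subquery keeps a list of its incoming
calls. The list is scanned when the subquery is completed and, if it is ground,
when its atom is inferred. This identifies the calls that stop being pending.
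Thus Phases A and C, with this bookkeeping, take $O(T)$ time in total. It remains
to implement Phase~B.

\subsection{Subqueries without cycles through negation}

A \emph{negative cycle} is a cycle of calls that contains a negative call. Until
one is found, we use path-based depth-first search~\cite{Gab00}, in the manner of
Ordered Search~\cite{RSS92}. We need the following result of Gabow and
Tarjan~\cite{GT85}. Suppose a rooted tree grows by adding leaves, each initially
in a set of its own, and each union joins the set of a node to the set of its
parent. Then any sequence of additions, unions, and finds takes linear time on a
random-access machine. If the number of nodes is not known in advance, one
rebuilds the structure whenever that number doubles.

\begin{lemma}\label{lem:dfs}
There is a procedure of total cost $O(T)$ that, whenever Phase~B starts with an
incomplete subquery, either returns a closed set or finds that a negative cycle
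exists and terminates.
\end{lemma}
\begin{proof}
Keep the visited incomplete subqueries in a stack of \emph{blocks}, each with a
list of its unexamined calls. Each block is strongly connected by positive
calls, and each block but the lowest has an \emph{entry call} from the block
below it. Every examined call from a block goes to a complete subquery, is
positive and internal to the block, or is the entry call of the next block.

If the stack is empty, push any incomplete subquery as a block. If the top block
has no unexamined call, it is closed; pop and return it. Otherwise examine one of
its calls, with target $g'$, as follows, and repeat. If $g'$ is complete, do
nothing. If $g'$ is unvisited, push it with this entry call. If $g'$ is in a
block $B$, then this call and the entry calls of all blocks above $B$ lie on
cycles. If any of them is negative, terminate. Otherwise merge $B$ and all blocks
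above it. Each case preserves the invariant.

A call is examined once, and each inspection of an entry call is paid for by a
merge, except at termination. We must also find the block of each target
examined, and the block of the source of each new call. Regard a pushed subquery
as a new leaf under the source of its entry call, or under a dummy root if it has
none. Merges are then unions along tree edges, and~\cite{GT85} applies.
\end{proof}

\subsection{Arbitrary negation without early completion}\label{sec:forest}

After a negative cycle is found, we switch to the following graph, in both
variants. Its vertices are the incomplete subqueries of positively recursive
predicates. Its edges are the pending positive calls between vertices. A vertex
is \emph{locked} if it has any other pending call. A \emph{trap} is a nonempty
set of unlocked vertices that no edge leaves.

\begin{lemma}\label{lem:trap}
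Every trap is closed, and so is every singleton consisting of an incomplete
subquery that is not a vertex and has no pending call. If a closed set exists,
then one of these two kinds exists.
\end{lemma}
\begin{proof}
The first claim is immediate. Within a closed set, take a strongly connected
component of the pending calls that no pending call leaves. If it contains a
pending call, all its members lie on cycles of positive calls. They are then
vertices and form a trap. Otherwise it is a single subquery with no pending
call, which is of one of the two kinds.
\end{proof}

Counters of pending calls maintain the locks and find the singletons in $O(T)$
total time. We request a trap only when no such singleton is available. So a
returned trap is removed from the graph, and the first request with no trap ends
the evaluation.

Altogether at most $S$ vertices are inserted, and there are $O(M)$ \emph{updates}:
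insertions, deletions, and changes of locks. Without early completion, an edge
disappears only when its target is removed in a trap. For this case we use the
forest of Stanford and Veanes~\cite{SV23}, with ranks in place of their
dynamic-tree data structure.

\begin{lemma}\label{lem:forest}
Without early completion, all updates and requests take $O(M+S\log S)$ time.
\end{lemma}
\begin{proof}
\emph{The forest.} Partition the vertices into strongly connected \emph{groups}; a
new vertex is a group by itself. A group has a count of locked vertices, a list
of unexamined outgoing edges, and at most one \emph{parent edge} to another group.
Parent edges form a forest. Every edge between different groups is unexamined or
is a parent edge.

To answer a request, repeat the following while some root $G$ has no locked
vertex. If its list is empty, $G$ is a trap: return and remove it, making its
children roots. Otherwise take an edge off its list. Discard the edge if its
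target has been removed. If not, let $H$ be the group of the target. If $H$ is in
the tree of $G$, \emph{merge} the path from $H$ to $G$ into one group, which is
strongly connected. Otherwise \emph{link} $G$ under $H$ by this edge. When every
root has a locked vertex, every vertex can reach a locked vertex, so no trap
exists.

Each vertex stores its group. Relabeling the smaller side of each pairwise merge
costs $O(S\log S)$ in total. Each vertex also lists the edges into it that were
made parent edges, which gives the children when its group is removed. Roots
without locked vertices are kept in a doubly linked list. All work is then within
the bound, except for testing whether $H$ is in the tree of $G$.

\emph{The test.} Partition the groups into \emph{chains}. Each chain has a
nonnegative integer rank, shared by its groups, and records a vertex of its
lowest group. A new vertex starts a chain of rank $0$. We maintain:
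\begin{enumerate}
\item[(a)] Each chain is an upward path in the forest.
\item[(b)] A group is in the chain of its parent or has smaller rank than its
parent.
\item[(c)] The subtree of a group of rank $j$ contains at least $2^j$ vertices.
\end{enumerate}
Climb from $H$ until reaching a root or a group of rank at least $\rank(G)$. By
(a) and (b), $H$ is in the tree of $G$ iff the group reached is in the chain of
$G$.

Removing a root preserves (a)--(c). So does a merge, if the merged group is put
in the chain of $G$: other chains lose only upper parts, and any group of the
tree outside the chain of $G$ has rank smaller than $\rank(G)$. The climb before
a merge is paid for by the groups merged.

After a link, let $C$ be the chain of $G$ and let $K=H$. Repeat the following
while $K$ exists and $\rank(K)\le\rank(C)$.
\begin{enumerate}
\item If the ranks are equal, $C$ was created in this loop, and $K$ is the lowest
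group of its chain, transfer the groups of $C$ to the chain of $K$ and stop.
\item Otherwise, if the ranks are equal, let $C$ be a new empty chain whose rank
is one higher.
\item Move $K$ into $C$, and replace $K$ by its parent.
\end{enumerate}
Each move strictly raises the rank of the group moved. Once a group leaves a
chain, all groups above it in that chain have rank below $\rank(C)$ and are moved
too. So old chains lose only upper parts, and equal ranks occur only at the first
group met in a chain. A transfer joins two paths end to end. This proves (a).
Property (b) holds along the visited path by construction, and for the other
children of moved groups because ranks only rise.

For (c), let $K^-$ be the child through which $K$ was reached. If $K$ joins the
chain of $K^-$, it inherits the bound from $K^-$. Suppose instead that $K$ starts
a chain of rank $j+1$. If this is the first chain created in the loop, then $G$
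and $K$ both had rank $j$ before the link, and their subtrees were disjoint.
Otherwise $K$ is not the lowest group of its old chain. It then has two distinct
children of rank $j$, namely $K^-$ and its child in that chain. In both cases its
subtree now has at least $2^{j+1}$ vertices.

At most $2S$ groups are ever formed, and their ranks are at most $\log_2S$ by (c).
So there are $O(S\log S)$ moves. A transfer handles only groups just moved, and
all groups on the climb before a link, except possibly the last, are moved. The
bound follows.
\end{proof}

\subsection{Arbitrary negation with early completion}

With early completion, all edges into a ground subquery disappear when it
succeeds. This can break a strongly connected group, and the same answer can
cause new edges. So the graph undergoes both deletions and insertions. We adapt
two techniques used by Chatterjee and Henzinger~\cite{CH14} on shrinking graphs:
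balanced searches from many vertices, which go back to Henzinger and
Telle~\cite{HT96}, and degree thresholds. Insertions do not harm either one,
because adding an edge never creates a trap and each trap found is removed.

\begin{lemma}\label{lem:sparse}
With early completion, all updates and requests can be handled in $O(M^{3/2})$
time.
\end{lemma}
\begin{proof}
A \emph{scan} computes, by backward search, the set $Z$ of vertices that cannot
reach a locked vertex. If $Z$ is empty there is no trap. Otherwise $Z$ is a trap,
and after its removal every vertex can reach a locked vertex.

Mark a vertex \emph{suspect} when it is inserted, becomes unlocked, or loses an
outgoing edge for any reason. Erase all marks just after removing the set found
by a scan, before making any resulting changes to locks. Then every trap contains
a suspect. This is clear before the first scan. After it, a trap without suspects
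would consist of vertices that were present and unlocked when marks were last
erased, and that have lost no edge since. It would have been a trap at that time,
when there was none.

At a request, let $t$ be the number of updates so far, and $k$ the number of
suspects. The graph has size $O(t)$. If $k>\sqrt t$, scan. This costs
$O(t)=O(k\sqrt M)$, which we charge to the $k$ marks erased. There are $O(M)$
markings in all, so scans cost $O(M^{3/2})$.

If $k\le\sqrt t$, try budgets $b=1,2,4,\dots$. For each budget, run a fresh forward
search from each suspect for at most $b$ steps, one step per vertex or edge. As
soon as a search finishes without meeting a locked vertex, return the set $U$ it
visited, which is a trap. If a trap exists, the search from one of its suspects
succeeds once $b$ is at least the size of the graph. If none succeeds with such a
budget, report that there is no trap.

Let $\|U\|$ count the vertices and edges in a returned $U$. The successful search
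failed with the previous budget, if any, so $b\le2\|U\|$. The request therefore
costs $O(k\|U\|)=O(\sqrt M\,\|U\|)$. Returned sets are removed, so their sizes sum
to $O(M)$. The single unsuccessful request costs $O(M^{3/2})$.
\end{proof}

\begin{lemma}\label{lem:dense}
With early completion, all updates and requests can be handled in $O(M+S^2)$
time.
\end{lemma}
\begin{proof}
Maintain lists of outgoing edges and their lengths. At a request, try
$d=1,2,4,\dots$. Treat vertices with more than $d$ outgoing edges as locked, and
compute the set $Z_d$ of vertices that cannot reach a locked vertex. Edges out of
locked vertices are not needed, so this takes $O(Sd)$ time. Return the first
nonempty $Z_d$, which is a trap. If $Z_d$ is empty when $d$ is at least the
current number of vertices, there is no trap. This happens once and costs
$O(S^2)$.

Suppose $Z_d$ is returned with $d>1$. It contains a vertex with more than $d/2$
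outgoing edges, since otherwise it would be contained in $Z_{d/2}$. These edges
have distinct targets, all in $Z_d$. So $|Z_d|>d/2$, which also holds for $d=1$.
The request thus costs $O(S\,|Z_d|)$, and the returned sets are disjoint.
\end{proof}

\subsection{Complexity characteristics of guided \BU}

\begin{theorem}[Cost of removing stratification]\label{thm:time}
For any fixed rules, any facts, and a non-floundering query, assuming
constant-time set operations, \GBU can be implemented with the following
guarantees.
\begin{enumerate}
\item[(a)] If the calls form no negative cycle, in particular if the rules are
stratified, it completes every subquery in time $O(T)$.
\item[(b)] Without early completion, it takes time $O(T+S\log S)$.
\item[(c)] With early completion, it takes time $O(T+\min(M^{3/2},S^2))$, which is
$O(T^{3/2})$.
\end{enumerate}
Bounds (b) and (c) hold whether or not \TD deadlocks.
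\end{theorem}
\begin{proof}
Phases A and C cost $O(T)$. Implement Phase~B by Lemma~\ref{lem:dfs} for as long
as it finds no negative cycle. This gives (a), since calls follow dependencies
between predicates. If a negative cycle is found, build the graph of
Section~\ref{sec:forest} from the current calls in $O(T)$ time and continue by
Lemma~\ref{lem:trap}. Lemma~\ref{lem:forest} gives (b). For (c), alternate the
steps of two separate evaluations, one using Lemma~\ref{lem:sparse} and the other
Lemma~\ref{lem:dense}, until either ends. They have the same result and the same
parameters.
\end{proof}

Let $T_{td}$ be the number of given facts and subqueries plus the number of
instances of Steps 1--4 enabled in the final state. \TD must try each of these
instances, even those whose results are duplicates. This count charges \TD
nothing for finding closed sets.

\begin{corollary}[Guided \BU compared with \TD]
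Under the assumptions of Theorem~\ref{thm:time}, its bounds also hold with
$T_{td}$ in place of $T$.
\end{corollary}
\begin{proof}
Each enabled instance of Steps 1--4 determines one firing, and the proof of
Theorem~\ref{thm:match} shows that every firing arises in this way. So
$T=O(T_{td})$.
\end{proof}

\section{Applications}

\subsection{Left-to-right dynamically stratified rules}

When all subqueries are ground, the atoms decided with early completion are
exactly those decided in $L$. This is the counterpart for our method of the
completeness result of Sagonas, Swift, and Warren~\cite{SSW01}.

\begin{theorem}[Early completion decides what $L$ decides]\label{thm:lrd}
Suppose the query is non-floundering, early completion is used, and all
subqueries are ground. At the end of \GBU, a subquery has been inferred iff it is
true in $L$, and it is complete and not inferred iff it is false in $L$.
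\end{theorem}
\begin{proof}
By Theorem~\ref{thm:match} and Lemma~\ref{lem:share}, we may argue about the final
state of \TD. Lemma~\ref{lem:sound} gives both forward implications. For the
converses, use induction on the sequence of inferences that constructs $L$.

Suppose (i) makes a subquery $g$ true by a ground instance $r\theta$. Then $g$
reaches each position of $r\theta$ in turn, because the target of each call on
the way is the atom of that hypothesis and was decided earlier. So $g$ has an
answer.

Suppose (ii) makes $W$ false. No subquery in $W$ has an answer, by
Lemma~\ref{lem:sound}. Let $U$ be the set of incomplete subqueries in $W$. Take an
item $(g,r,j-1,\theta)$ with $g\in U$ that makes a call. Extend $\theta$ to a
ground instance of $r$. Its conclusion is $g$, and the atom of its $j$th
hypothesis is the target of the call. Let $i$ be the position that (ii) provides
for this instance. Its first $j-1$ hypotheses are true in $L$ and its $i$th is
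false in $L$, so $i\ge j$. If $i>j$, or if $i=j$ and the hypothesis was already
false, the target was decided earlier. By induction the call is then not pending.
Otherwise the call is positive with target in $W$, and that target is complete or
in $U$. Thus $U$ would be closed if it were nonempty. Since the state is final,
$U$ is empty.
\end{proof}

\begin{corollary}[Subquadratic time for ground rules]\label{cor:ground}
Given ground rules of total size $m$ over atoms numbered $1,\dots,n$, where
$n\le m$, one can compute $L$ deterministically in time
$O(\min(m^{3/2},m+n^2))$. Within this time one can decide whether the rules are
left-to-right dynamically stratified and, if they are, obtain their well-founded
model.
\end{corollary}
\begin{proof}
Treat each atom as an intensional predicate without arguments, treat facts as
rules without hypotheses, and make every atom an initial subquery. Nothing
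flounders, and Theorem~\ref{thm:lrd} shows that evaluation with early completion
yields $L$.

The rules are now part of the input, so we check the costs that were previously
constant. There are $O(m)$ generated rules. Each has at most two hypotheses and
fires at most once, so Phase~A takes $O(m)$ time in total using occurrence lists.
Positively recursive predicates are found by a linear-time computation of
strongly connected components. Duplicate calls are identified in advance by radix
sorting. No hashing is needed, and the graph procedures do not depend on the
rules being fixed. Apply Theorem~\ref{thm:time}(c) with $T,M=O(m)$ and $S\le n$.
\end{proof}

\subsection{The running example}

Let $N$ be the number of given facts and $k$ the number of constants. In each
rule of the running example, the first hypothesis is extensional and contains all
variables. So all subqueries are ground, $T,M=O(N)$, and $S\le k$.

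Evaluation takes $O(N)$ time on inputs whose calls form no negative cycle. On all
inputs, it takes $O(N+k\log k)$ time without early completion, and
$O(N+\min(N^{3/2},k^2))$ time with it. In the latter case it decides \co{w(1)}
whenever $L$ does. The method of~\cite{TL19} does not apply to these rules, and
the general bound for well-founded semantics is $O(kN)$.

\section{Related work and conclusion}

The closest work is that of Tekle and Liu~\cite{TL19}, which builds on demand
transformation~\cite{TL10} and optimal bottom-up evaluation~\cite{LS09}. We keep
its complement predicates and its alternation between positive fixed points and
negative inferences. Behrend's soft stratification~\cite{Beh03} is an earlier
method for evaluating magic-transformed stratified rules. Both require the
original rules to be stratified.

Ross~\cite{Ros94} extends magic sets to modularly stratified rules. Ordered
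Search, by Ramakrishnan, Srivastava, and Sudarshan~\cite{RSS92}, evaluates
left-to-right modularly stratified rules by keeping subqueries on a stack and
collapsing cycles. The idea of controlling bottom-up evaluation by dependencies
among subqueries comes from these works, and Lemma~\ref{lem:dfs} is essentially
Ordered Search implemented with linear-time set union. Our main additions are the
exact correspondence and the time bounds in the presence of negative cycles.

SLG resolution~\cite{CW96}, Well-Founded Ordered Search~\cite{SS97}, and the
transformation method of Brass et al.~\cite{BDFZ01} compute the full well-founded
semantics, and so also answer queries on which \TD deadlocks. We know of no
subquadratic bound for them on left-to-right dynamically stratified rules. That
class and its connection to early completion are due to Sagonas, Swift, and
Warren~\cite{SSW96,SSW01}.

Lonc and Truszczy\'nski~\cite{LT01} compute the well-founded model in time
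$O(m+n^2)$ for ground rules with at most one positive hypothesis each.
Corollary~\ref{cor:ground} concerns an incomparable class, with any number of
positive hypotheses. Left-to-right evaluation makes each item wait for a single
hypothesis, which is why graph reachability suffices to find the false atoms.

Stanford and Veanes~\cite{SV23} detect dead states in incrementally explored
graphs in logarithmic amortized time per edge. Lemma~\ref{lem:forest} uses their
forest of merged components. Its ranks resemble Strahler numbers, and the use of
labels to detect a cycle of waiting is familiar from deadlock
detection~\cite{MM84}. The searches and charging arguments in
Lemmas~\ref{lem:sparse} and~\ref{lem:dense} are adapted from~\cite{HT96,CH14}.

We have shown that, for non-floundering queries, demand-driven bottom-up
evaluation can match left-to-right tabled evaluation without any stratification.
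The time is near-linear in the number of facts and firings without early
completion, and subquadratic with it. The results are analytical, and the method
has not been implemented. We leave open whether the exponent $3/2$ can be lowered,
and whether similar guarantees hold for evaluation with delaying.

\end{document}
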